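\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{S^{n-1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{The shapes in a Wasserstein--Fisher--Rao ball: Sharp Hausdorff estimates for the elastic distance between convex bodies}
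\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The square root elastic distances between convex loops and between convex surfaces equal the Wasserstein--Fisher--Rao (WFR) distance between their length or area measures, and WFR balls have been proposed as constraints in shape optimization. We ask how far apart the shapes in such a ball can be. For convex bodies in $\R^n$, we prove that the Hausdorff distance is H\"older continuous in the WFR distance with exponent $2/n$, and that the volume of the symmetric difference is Lipschitz continuous. Both exponents are optimal. For surfaces, they replace the exponents $1/2$ and $3/4$ given by known stability results with $2/3$ and $1$. No smoothness or roundness is assumed: the reference body enters through one explicit condition number, which is optimal for every body up to a dimensional factor. The Hausdorff estimate comes from an induction on scales, in which part of an optimal coupling is closed up into a new convex body. We also find the exact radius at which a ball around a centrally symmetric shape contains all convex shapes of the same perimeter.
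\end{abstract}

\section{Introduction}

Elastic distances compare two curves or surfaces through the stretching and bending needed to match them. Two of the most widely used are built from a square root of the length or area element: the square root velocity transformation (SRVT) for curves \cite{SKJJ} and the square root normal field (SRNF) for surfaces \cite{JKKS}. Both are related to unbalanced optimal transport. Bauer, Hartman and Klassen showed that the SRNF distance is the Wasserstein--Fisher--Rao (WFR) distance between surface area measures \cite{BHK,HBK}. Cristinelli and Iglesias \cite{CI} proved the corresponding identity for convex loops. They then proposed WFR balls as constraint sets in shape optimization, and a rescaled squared WFR distance as a regularizer.

In such applications the optimization is carried out over measures, while the object of interest is a shape. This raises a question. \emph{If the area measure of a convex body $M$ lies in a WFR ball around that of $K$, how far can $M$ be from $K$?} Without convexity there is no bound, since different closed surfaces can have SRNF distance zero \cite{KM}. A convex body is determined by its area measure up to translation. In the plane it is recovered by a linear formula, but from dimension three on one has to solve a Monge--Amp\`ere equation, which degenerates completely at polytopes.

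Partial answers follow from the stability theory of Minkowski's problem. Building on work of Diskant, Hug and Schneider \cite{HS} bounded the Hausdorff distance with exponent $1/n$. Abdallah and M\'erigot \cite{AM} expressed this bound through the dual convex distance $d_C$, which tests measures against support functions of subsets of the unit ball. The strongest estimates we know are those of B\"or\"oczky, Machado and Ramos \cite[Theorem 1.1]{BMR}. For uniformly nondegenerate bodies of unit perimeter, they bound the Hausdorff distance modulo translations by $Cd_C^{1/(n-1)}$, and the Fraenkel asymmetry by $Cd_C^{n/(2n-2)}$. The first exponent is optimal for $d_C$. Since $d_C$ is at most twice the WFR distance between probability measures, the same exponents hold for the elastic distances.

A related development concerns Euclidean optimal transport. The preprint \cite{OAI} shows that Brenier potentials with uniform convex source are Lipschitz in $L^2$ with respect to the quadratic Wasserstein distance $W_2$ between the targets; see \cite{LM,Ru} for extensions. This suggests that a quadratic distance such as WFR gives better control of a convex body than $d_C$ does.

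\subsection*{Contribution and outlook}

Write $\U$ for the WFR distance, and $S_K$, $P(K)$, $|K|$ for the area measure, perimeter and volume of $K\subset\R^n$. Set
\begin{equation}\label{eq:kappa}
\kappa(K):=\frac{\diam(K)\sqrt{P(K)}}{|K|},\qquad \tau:=\kappa(K)\,\U(S_K,S_M).
\end{equation}
The main result is Theorem \ref{thm:main}. If $K$ and $M$ have their centroids at the origin and $\tau$ is below a dimensional constant, then
\[
(1-C_n\tau^{2/n})K\subset M\subset(1+C_n\tau^{2/n})K,\qquad |K\triangle M|\le C_n\tau|K|.
\]
The exponent $2/n$ is optimal, already among symmetric polytopes close to a cube. The second estimate is optimal for every single $K$, up to the value of $C_n$. Both exponents improve on those given by \cite{BMR} whenever $n\ge3$. In the plane the exponents were known, and only the dependence on $K$ is added. Our estimates do not imply those of \cite{BMR}, because $d_C$ can be much smaller than $\U$.

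The proof has two parts. The first is a Lipschitz estimate for radial functions in $L^2$, a counterpart of \cite{OAI} for closed hypersurfaces and unbalanced transport. It shares with that work the scheme of integrating a dual infinitesimal estimate along a transport path, and the use of a weight $R^2-|x|^2$. We combine this scheme with a second variation identity and with the Reilly formula method of Kolesnikov and Milman \cite{KoM1,KoM2}.

Interpolating the $L^2$ estimate gives only the Hausdorff exponent $2/(n+1)$, which for surfaces is no improvement. The second part removes this loss. We show that a pair of bodies violating the sharp estimate can be magnified into another such pair, at twice the Hausdorff distance. We have not seen this argument elsewhere.

At the other end of the scale, Proposition \ref{prop:far} gives the largest elastic distance from a centrally symmetric body to a convex shape of the same perimeter. Our constants $C_n$ are not explicit, and we do not study their growth with $n$.

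\subsection*{Organization of the paper}

Section \ref{sec:pre} recalls the WFR distance and Minkowski's problem. Section \ref{sec:L2} proves the $L^2$ estimate. Section \ref{sec:H} contains the induction on scales, the main theorem and its optimality. Section \ref{sec:opt} draws consequences for optimization. A version of a classical comparison principle is proved in Appendix \ref{sec:app}.

\subsection*{Notation and standing assumptions}

Throughout, $n\ge2$ and $B$ is the closed unit ball of $\R^n$. A convex body is a compact convex set with nonempty interior. It is \emph{centered} if its centroid is $0$. We write $h_K$ and $\rho_K$ for the support and radial functions, $N$ for the outer normal, and $d_H$ for the Hausdorff distance. The area measure $S_K$ is the image under $N$ of the area $\dd A$ on $\partial K$. For $\Lambda\ge1$, let
\[
\K_\Lambda:=\{K\text{ centered}:\ \Lambda^{-1}B\subset K\subset\Lambda B\}.
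\]
This class is compact for $d_H$. Constants $c,C>0$ depend only on $n$, and on $\Lambda$ when it is present. On $\K_\Lambda$, radial functions are $C$-Lipschitz, $\|\rho_K-\rho_M\|_\infty\le Cd_H(K,M)$, and $\dd A$ is comparable to spherical measure under radial projection.

We denote by $\M_+$ the finite nonnegative measures on $\Sph$, by $|\mu|$ the total mass, and by $\M^0\subset\M_+$ the measures with $\int u\dd\mu(u)=0$. A function $f$ on $\Sph$ is extended to be positively one-homogeneous, and $\nabla f$ is the Euclidean gradient of the extension. In particular, $f(u)=u\cdot\nabla f(u)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Wasserstein--Fisher--Rao and elastic distances}

\begin{definition}
Let $\Omega$ be a finite measure space and $X\in L^2(\Omega,\R^n)$. The homogeneous marginal $\h X\in\M_+$ is defined by $\int f\dd(\h X)=\int_\Omega|X|f(X)$ for one-homogeneous $f$. The WFR distance is
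\[
\U(\mu,\nu):=\min\{\|X-Y\|_{L^2(\Omega)}:\ \h X=\mu,\ \h Y=\nu\},
\]
where $\Omega$ is also allowed to vary.
\end{definition}

The minimum is attained, and $\U$ is a distance that metrizes weak convergence \cite[Section 7]{LMS}. Disjoint unions of measure spaces, and the choice $X(u)=u$, $Y(u)=\sqrt{\varphi(u)}\,u$ on $(\Sph,\mu)$, give
\begin{equation}\label{eq:basic}
\U^2(\mu_1+\mu_2,\nu_1+\nu_2)\le\U^2(\mu_1,\nu_1)+\U^2(\mu_2,\nu_2),\qquad
\U^2(\mu,\varphi\mu)\le\int(1-\varphi)^2\dd\mu.
\end{equation}

For $n=2$, the quantity $\U(S_K,S_M)$ is the SRVT distance between $\partial K$ and $\partial M$ \cite[Section 3.3]{CI}, since the length measure is a rotation of $S_K$. For $n=3$, it is their SRNF distance \cite[Theorem 3.1]{HBK}. These identities interpret our results, but the proofs do not use them.

For $A\in GL(n)$, put $\hat A=|\det A|A^{-T}$ and define $A_*\mu$ by $\int f\dd(A_*\mu)=\int f(\hat Au)\dd\mu(u)$. This is a group action that preserves $\M^0$, and $S_{AK}=A_*S_K$ by the area formula.

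\begin{lemma}\label{lem:linear}
For $\mu,\nu\in\M_+$, it holds
\[
\U(A_*\mu,A_*\nu)\le2|\det A|^{1/2}\|A\|^{1/2}\|A^{-1}\|\;\U(\mu,\nu).
\]
\end{lemma}
\begin{proof}
The map $T_A(x):=(|x|/|\hat Ax|)^{1/2}\hat Ax$ satisfies $|T_A(x)|T_A(x)=|x|\hat Ax$, so $\h(T_A\circ X)=A_*\h X$. Differentiation gives $\|DT_A\|\le2\|\hat A\|\|\hat A^{-1}\|^{1/2}$, which is the stated constant.
\end{proof}

\subsection{Minkowski's problem}

Every $\nu\in\M^0$ that is not concentrated on a great subsphere is the area measure of a unique centered convex body, and $K\mapsto S_K$ is weakly continuous \cite[Chapters 4 and 8]{Sch}. If $\nu$ has a smooth positive density, the body is of class $C^\infty_+$, meaning that its boundary is smooth with positive curvatures \cite{CY}.

\begin{lemma}\label{lem:cont}
If $K$ is centered and $\nu_j\in\M^0$ converge weakly to $S_K$, then for large $j$ we have $\nu_j=S_{M_j}$ with centered bodies $M_j\to K$. Moreover, there is $\delta_\Lambda>0$ such that every $\nu\in\M^0$ with $\U(S_K,\nu)\le\delta_\Lambda$ for some $K\in\K_\Lambda$ is the area measure of a body in $\K_{2\Lambda}$.
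\end{lemma}
\begin{proof}
The quantity $\min_{|e|=1}\int|e\cdot u|\dd\nu$ is weakly continuous and positive at $S_K$, so $M_j$ exists for large $j$. This quantity and the total mass bound the inradius from below and the circumradius from above \cite[Lemma 2.1]{BMR}. Every limit point of $(M_j)$ is therefore a centered body with area measure $S_K$, and so equals $K$. The second claim follows from the first by compactness of $\K_\Lambda$.
\end{proof}

\section{The elastic distance controls the mean square distance}\label{sec:L2}

We need two ingredients. The first is an estimate for the linearized Minkowski problem whose constant does not depend on curvature. The second is a short path of smooth convex bodies along which this estimate can be integrated.

\subsection{The linearized problem}

Let $K$ be of class $C^\infty_+$, with shape operator $\II=\mathrm dN$ and tangential gradient $\nabla_\partial$. We identify functions on $\Sph$ and on $\partial K$ through $N$, and write $h=h_K=x\cdot N$. For smooth $f$, set
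\[
F:=\nabla f\circ N,\qquad G:=\mathrm dF=D^2f(N)\,\II,\qquad \Lin f:=\tr G.
\]
Since $D^2f(N)N=0$, the map $G$ is an endomorphism of the tangent space. It is similar to the symmetric map $\II^{1/2}D^2f\,\II^{1/2}$, so
\begin{equation}\label{eq:sign}
\tr(G^2)\ge0.
\end{equation}
From $F=fN+\II^{-1}\nabla_\partial f$ we get
\[
\Lin f=\dv_{\partial K}(\II^{-1}\nabla_\partial f)+(\tr\II)f.
\]
Thus $\Lin$ is elliptic and self-adjoint in $L^2(\partial K)$. Also $\Lin h=n-1$, and $\Lin(z\cdot N)=0$ for $z\in\R^n$.

\begin{proposition}\label{prop:lin}
Let $K\in\K_\Lambda$ be of class $C^\infty_+$. For every smooth $f$ there is $z\in\R^n$ such that
\[
\|F-z\|_{L^2(\partial K)}\le C\|\Lin f\|_{L^2(\partial K)}.
\]
\end{proposition}
\begin{proof}
Put $g=\Lin f$, and take all norms in $L^2(\partial K)$.

We first bound the normal component, following \cite{KoM1,KoM2}. Solve $\Delta\phi=a$ in $K$ with $\partial_N\phi=f$, where
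\[
a=\frac1{|K|}\int_{\partial K}f=\frac1{(n-1)|K|}\int_{\partial K}hg.
\]
Reilly's formula \cite{Re} and completion of the square give
\[
a^2|K|-\int_K|D^2\phi|^2=\int_{\partial K}\Big[(\tr\II)f^2-2\nabla_\partial f\cdot\nabla_\partial\phi+\II\nabla_\partial\phi\cdot\nabla_\partial\phi\Big]\ge\int_{\partial K}fg.
\]
Let $z$ be the mean of $\nabla\phi$ over $K$. To the components $\psi$ of $\nabla\phi-z$ we apply the trace bound $\Lambda^{-1}\int_{\partial K}\psi^2\le\int_K\dv(\psi^2x)$ and the Poincar\'e inequality, whose constant on a convex set is bounded in terms of the diameter. Since $\int_{\partial K}gN=0$, we obtain
\[
\|f-z\cdot N\|^2\le C\int_K|D^2\phi|^2\le C\|g\|^2+C\|f-z\cdot N\|\|g\|.
\]
Replacing $f$ by $f-z\cdot N$ replaces $F$ by $F-z$ and leaves $g$ unchanged. We may therefore assume $\|f\|\le C\|g\|$, and it remains to bound $\|F\|$.

For small $|t|$, the function $h+tf$ is the support function of a body $K_t$. Its boundary is parametrized over $\partial K$ by $x+tF$, with normal $N$, normal velocity $f$ and area element $\det(I+tG)\dd A$. For a smooth vector field $Z$, the function $\Phi(t)=\int_{K_t}\dv Z$ satisfies
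\[
\Phi(t)=\int_{\partial K}Z(x+tF)\cdot N\,\det(I+tG),\qquad
\Phi'(t)=\int_{\partial K}(\dv Z)(x+tF)\,f\,\det(I+tG).
\]
Computing $\Phi''(0)$ from each formula yields
\[
\int_{\partial K}\Big[D^2Z(F,F)+2g\,DZ\,F+\big(g^2-\tr(G^2)\big)Z\Big]\cdot N=\int_{\partial K}f\big[F\cdot\nabla\dv Z+g\dv Z\big].
\]
Choose $Z=wx$ with $w=\Lambda^2-|x|^2$. Then
\[
DZ\,F=wF-2(x\cdot F)x,\qquad D^2Z(F,F)=-4(x\cdot F)F-2|F|^2x,\qquad \dv Z=nw-2|x|^2,
\]
and the identity becomes
\[
\int_{\partial K}\big[2h|F|^2+wh\tr(G^2)\big]=\int_{\partial K}\Big[(2nf-4hg)\,x\cdot F+whg^2+\big((2-n)w+2|x|^2\big)fg\Big].
\]
We have $h\ge\Lambda^{-1}$ and $w\ge0$ on $\partial K$. By \eqref{eq:sign} and $\|f\|\le C\|g\|$, it follows that $\|F\|^2\le C\|g\|\|F\|+C\|g\|^2$, which proves the claim.
\end{proof}

In particular, the kernel of $\Lin$ consists exactly of the functions $z\cdot N$. By the Fredholm alternative, $\Lin f=g$ has a smooth solution for every smooth $g$ orthogonal to them.

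\subsection{Paths of convex bodies}

WFR geodesics need not stay in $\M^0$; see \cite{BCNN} for the constrained problem. For our purposes an explicit correction is enough.

\begin{lemma}\label{lem:path}
Let $K,M\in\K_\Lambda$, and suppose that $\delta:=\U(S_K,S_M)$ is positive and sufficiently small in terms of $n,\Lambda$. For every $\eta>0$ there is a path $(K_t)_{t\in[0,1]}$ in $\K_{2\Lambda}$ such that:
\begin{enumerate}
\item $\U(S_{K_0},S_K)\le\eta$ and $\U(S_{K_1},S_M)\le\eta$;
\item $S_{K_t}$ has a positive density, which is a $C^1$ function of $t$ with values in $C^k(\Sph)$ for every $k$;
\item $\big|\frac{\mathrm d}{\mathrm dt}\int f\dd S_{K_t}\big|\le C\delta\|\nabla f\|_{L^2(S_{K_t})}$ for every smooth $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(X,Y)$ be optimal for $(S_K,S_M)$. Let $R$ be a random rotation with a smooth positive density on $SO(n)$. We choose this density so concentrated near the identity that $\|RX-X\|$ and $\|RY-Y\|$ are at most $\min(\eta,\delta)$ on the product space. Set
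\[
X_t=R\big((1-t)X+tY\big),\qquad \mu_t=\h X_t.
\]
Then $\mu_0,\mu_1\in\M^0$ and $\|X_t-X\|\le2\delta$. The function $|x|f(x)$ is $C^1$ on $\R^n$, with gradient bounded by $2|x||\nabla f(x)|$. Hence $t\mapsto\int f\dd\mu_t$ is $C^1$, and
\begin{equation}\label{eq:speed}
\Big|\frac{\mathrm d}{\mathrm dt}\int f\dd\mu_t\Big|\le2\delta\|\nabla f\|_{L^2(\mu_t)}.
\end{equation}
The density of $\mu_t$ is the integral of a smooth positive kernel on $\Sph\times\Sph$ against $\h((1-t)X+tY)$. Differentiating in the same way shows that it has the regularity in point 2.

Let $b_t=\int u\dd\mu_t$ and $\Sigma_t=\int u\otimes u\dd\mu_t$. For a unit vector $e$, the identity $|K|=\int_{\partial K}(e\cdot x)(e\cdot N)$ gives $\|e\cdot X\|\ge c$. So $e\cdot\Sigma_te=\|e\cdot X_t\|^2\ge c$ for small $\delta$. By \eqref{eq:speed}, the derivatives of $b_t$ and $\Sigma_t$ are bounded by $C\delta$. Since $b_0=b_1=0$, the vector $a_t=\Sigma_t^{-1}b_t$ satisfies
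\[
a_0=a_1=0,\qquad |a_t|+|a_t'|\le C\delta\le\tfrac12.
\]
The measure $\nu_t=(1-a_t\cdot u)\mu_t$ lies in $\M^0$, and $\U(\nu_t,S_K)\le C\delta$ by \eqref{eq:basic}. By Lemma \ref{lem:cont}, $\nu_t=S_{K_t}$ for some $K_t\in\K_{2\Lambda}$. Points 1 and 2 hold by construction.

For point 3, apply \eqref{eq:speed} to the function $(1-a\cdot u)f(u)$ on $\Sph$, with $a=a_t$ frozen. Its one-homogeneous extension has gradient at most $2|\nabla f|$. The remaining term $\int(a_t'\cdot u)f\dd\mu_t$ is bounded by $C\delta\|\nabla f\|_{L^2(\mu_t)}$. Finally, $\mu_t\le2\nu_t$.
\end{proof}

\subsection{Lipschitz estimate}

\begin{theorem}\label{thm:L2}
For all $K,M\in\K_\Lambda$, it holds $\|\rho_K-\rho_M\|_{L^2(\Sph)}\le C\,\U(S_K,S_M)$.
\end{theorem}
\begin{proof}
The left-hand side is bounded, and vanishes if $S_K=S_M$. We may thus assume that $\delta=\U(S_K,S_M)$ is positive and small, and take the path of Lemma \ref{lem:path}. Each $K_t$ is of class $C^\infty_+$.

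The density of the area measure is $\det(D^2h|_{u^\perp})$, whose derivative in the direction $\xi$ is $\det(D^2h|_{u^\perp})\Lin\xi$. By Proposition \ref{prop:lin} and Schauder theory, this derivative is an isomorphism between the subspaces of $C^{k+2,1/2}(\Sph)$ and $C^{k,1/2}(\Sph)$ orthogonal to linear functions. The inverse function theorem, followed by recentering, shows that $t\mapsto h_{K_t}$ is $C^1$ with values in every $C^k$.

Fix $t$, and let $\xi=\partial_th_{K_t}$ be the normal velocity. Decompose $\xi=\xi_0+z\cdot N$, with $\xi_0$ orthogonal to the components of $N$ in $L^2(\partial K_t)$. By Proposition \ref{prop:lin}, there is a solution of $\Lin f=\xi_0$ with $\|F\|\le C\|\xi_0\|$. Then
\[
\|\xi_0\|^2=\int_{\partial K_t}\xi\,\Lin f=\int_{\partial K_t}f\,\Lin\xi=\frac{\mathrm d}{\mathrm ds}\Big|_{s=t}\int f\dd S_{K_s}\le C\delta\|F\|\le C\delta\|\xi_0\|.
\]
Since all the bodies are centered, $0=\int_{\partial K_t}\xi x=\int_{\partial K_t}\xi_0x+|K_t|z$. It follows that $\|\xi\|\le C\delta$.

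At $x=\rho_{K_t}(\theta)\theta$ we have $\partial_t\rho_{K_t}(\theta)=\xi(x)/(\theta\cdot N(x))$ and $\theta\cdot N\ge(2\Lambda)^{-2}$. Integration in $t$ gives $\|\rho_{K_0}-\rho_{K_1}\|_{L^2}\le C\delta$. As $\eta\to0$, the endpoints converge to $K$ and $M$ by Lemma \ref{lem:cont}.
\end{proof}

\section{The elastic distance controls the Hausdorff distance}\label{sec:H}

Let $\eps=d_H(K,M)$ and $\delta=\U(S_K,S_M)$. If the two boundaries stay about $\eps$ apart along a curve of length $\ell$, they do so on a tube of area about $\eps^{n-2}\ell$. Theorem \ref{thm:L2} then gives $\eps^n\ell\le C\delta^2$, which is the desired bound for fixed $\ell$.

Otherwise, one body protrudes from the other within a region of size $\ell$. Magnifying this region should multiply $\eps^n$ by $\ell^{-n}$, but $\delta^2$ only by $\ell^{1-n}$. The difficulty is that an optimal coupling may match the piece of $\partial K$ with distant parts of $\partial M$, so we cannot simply cut both bodies. We cut only $K$, and obtain the second body by solving a new Minkowski problem.

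\subsection{Localization}

Write points as $(y,s)\in\R^{n-1}\times\R$. The \emph{upper function} of a convex body $M$ is the concave function $m(y)=\max\{s:(y,s)\in M\}$, defined on the interior of the projection of $M$. The following form of Alexandrov's comparison principle is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:comp}
Let $M,\tilde M$ be convex bodies with upper functions $m,\tilde m$, and suppose that $S_{\tilde M}\le S_M$ on $\{u_n>0\}$. Let $E$ be a nonempty open set whose closure lies in the domains of both functions. Then $\max_{\overline E}(m-\tilde m)=\max_{\partial E}(m-\tilde m)$.
\end{lemma}

Let $Q_r=[-r,r]^{n-1}$. By compactness, there is $\Lambda_0=\Lambda_0(n)$ such that every convex body lying between $Q_2\times[0,\frac12]$ and $Q_2\times[0,\frac32]$ belongs to $\K_{\Lambda_0}$ after centering.

\begin{proposition}\label{prop:zoom}
There are $\ell_0,c_1,C_1>0$, depending only on $n$ and $\Lambda$, such that for every $\ell\in(0,\ell_0]$ there is $\Theta=\Theta(n,\Lambda,\ell)$ with the following property. Let $K,M\in\K_\Lambda$, and suppose that $\eps=d_H(K,M)$ and $\delta=\U(S_K,S_M)$ satisfy $\eps^n>\Theta\delta^2$. Then there are $K',M'\in\K_{2\Lambda_0}$ with
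\[
d_H(K',M')\ge\frac{c_1\eps}{\ell},\qquad \U^2(S_{K'},S_{M'})\le\frac{C_1\delta^2}{\ell^{n-1}}.
\]
\end{proposition}
\begin{proof}
In this proof, $c$ and $C$ do not depend on $\ell$ or $\Theta$.

\emph{Step 1: graphs.} After exchanging the bodies and rotating, we may assume that a point of $\partial M$ on the positive $x_n$-axis has distance $\eps$ from $K$. The upper functions $k,m$ of $K,M$ are concave with values in $[0,\Lambda]$ on $\{|y|<1/\Lambda\}$. They are therefore $L$-Lipschitz on $D=\{|y|<1/(2\Lambda)\}$, where $L=2\Lambda^2$. Their difference $\omega=m-k$ satisfies $\omega(0)\ge\eps$. Take $\ell_0=1/(4\sqrt n\Lambda)$, so that $Q_{2\ell}\subset D$.

Let $y\in D$ with $\omega(y)>0$, and write $x=(y,m(y))=\rho_M(\theta)\theta$. A supporting hyperplane of $K$ at $(y,k(y))$ shows that
\[
\frac{\omega(y)}{\sqrt{1+L^2}}\le\dist(x,K)\le\rho_M(\theta)-\rho_K(\theta).
\]
Since $\dd y\le\dd A\le C\dd\theta$ on $\partial M$, Theorem \ref{thm:L2} gives
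\begin{equation}\label{eq:omega}
\int_D\omega_+^2\dd y\le C\delta^2.
\end{equation}
We have $\eps\le\Lambda$, and $\omega\ge\eps/2$ on the ball $\{|y|\le\eps/(4L)\}\subset D$. Thus $\eps^{n+1}\le C\delta^2$. The hypothesis now gives $\eps\le C/\Theta$ and $\delta^2\le\Lambda^n/\Theta$. By choosing $\Theta$ large, we may assume that
\begin{equation}\label{eq:small}
\eps/\ell\quad\text{and}\quad\delta^2/\ell^{n-1}\quad\text{are as small as needed in terms of }n,\Lambda.
\end{equation}

\emph{Step 2: the protrusion is short.} Let $E$ be the connected component of $\{y\in D:\omega(y)>\eps/2\}$ containing $0$. Suppose that $E\not\subset Q_\ell$. Then $E$ contains a path in $Q_\ell$ from $0$ to $\partial Q_\ell$, along which some coordinate covers an interval of length $\ell$. On the $\eps/(8L)$-neighbourhood of this path we have $\omega\ge\eps/4$. Slicing in that coordinate shows that the neighbourhood has measure at least $c\eps^{n-2}\ell$. By \eqref{eq:omega}, $\eps^n\ell\le C\delta^2$, which is impossible once $\Theta\ge C/\ell$. Hence
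\begin{equation}\label{eq:E}
\overline E\subset Q_\ell,\qquad \omega=\eps/2\ \text{ on }\partial E.
\end{equation}

\emph{Step 3: the new bodies.} Put $H=4\sqrt nL\ell$, so that $|k-k(0)|\le H/2$ on $Q_{2\ell}$, and define
\[
\tilde K=\{(y,s):\ y\in Q_{2\ell},\ k(0)-H\le s\le k(y)\}.
\]
Write $S_{\tilde K}=\alpha+\gamma$, where $\alpha$ comes from the graph of $k$, and $\gamma$ from the walls and the bottom. Then $\alpha\le S_K$ and $|\alpha|\le C\ell^{n-1}$. The measure $\gamma$ is supported in $\{u_n\le0\}$, and $\gamma(\{-e_i\})\ge c\ell^{n-1}$ for $i=1,\dots,n$.

Let $(X,Y)$ be optimal for $(S_K,S_M)$, and write $\alpha=\chi^2S_K$ with $0\le\chi\le1$. Define
\[
(\tilde X,\tilde Y)=\chi(X/|X|)\,(X,Y),
\]
with the factor taken to be zero where $X=0$. Then $\h\tilde X=\alpha$, $\beta:=\h\tilde Y\le S_M$, and $\|\tilde X-\tilde Y\|\le\delta$. The vector
\[
b:=\int u\dd(\beta-\alpha)=\int_\Omega\big(|\tilde Y|\tilde Y-|\tilde X|\tilde X\big)
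\]
satisfies $|b|\le\delta(2\sqrt{|\alpha|}+\delta)\le C\delta\ell^{(n-1)/2}$. By \eqref{eq:small}, the measure
\[
\nu:=\beta+\gamma+\sum_{i=1}^nb_i\,\delta_{-e_i}
\]
is nonnegative, where $\delta_{-e_i}$ denotes a Dirac mass. Its first moment is that of $\alpha+\gamma$, so $\nu\in\M^0$. By \eqref{eq:basic},
\begin{equation}\label{eq:nu}
\U^2(S_{\tilde K},\nu)\le\delta^2+\sum_{i=1}^n\frac{b_i^2}{\gamma(\{-e_i\})}\le C\delta^2,\qquad \nu\le S_M\ \text{ on }\{u_n>0\}.
\end{equation}

Let $A=\operatorname{diag}(\ell^{-1},\dots,\ell^{-1},H^{-1})$, and let $K'\in\K_{\Lambda_0}$ be the centered translate of $A\tilde K$. Lemma \ref{lem:linear} gives $\U^2(S_{K'},A_*\nu)\le C_1\delta^2/\ell^{n-1}$. By \eqref{eq:small} and Lemma \ref{lem:cont}, $A_*\nu=S_{M'}$ for some $M'\in\K_{2\Lambda_0}$. This proves the second inequality.

\emph{Step 4: the new bodies are far apart.} Let $\tilde M$ be the preimage of $M'$ under the affine map that takes $\tilde K$ to $K'$. Then $S_{\tilde M}=\nu$ and
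\[
d:=d_H(\tilde K,\tilde M)\le H\,d_H(K',M').
\]
It suffices to prove $d\ge\eps/(4+4L)$, so we may assume $d\le\eps$.

For $y\in Q_{3\ell/2}$, the point $p=(y,k(y)-(1+L)d)$ satisfies $p+dB\subset\tilde K\subset\tilde M+dB$ by \eqref{eq:small}. Comparing support functions gives $p\in\tilde M$. Conversely, every $(y,s)\in\tilde M$ is within distance $d$ of $\tilde K$, so $s\le k(y)+(1+L)d$. The upper function $\tilde m$ of $\tilde M$ is therefore defined on a neighbourhood of $Q_\ell$, and $|\tilde m-k|\le(1+L)d$ there.

By \eqref{eq:E} and \eqref{eq:nu}, Lemma \ref{lem:comp} applies and yields
\[
\eps-(1+L)d\le(m-\tilde m)(0)\le\max_{\partial E}(m-\tilde m)\le\frac\eps2+(1+L)d.
\]
This is the required bound on $d$.
\end{proof}

\subsection{Stability result}

\begin{theorem}\label{thm:H}
For all $K,M\in\K_\Lambda$, it holds
\[
d_H(K,M)\le C\,\U(S_K,S_M)^{2/n}.
\]
More generally, for $2\le q\le\infty$,
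\begin{equation}\label{eq:Lq}
\|\rho_K-\rho_M\|_{L^q(\Sph)}\le C\,\U(S_K,S_M)^{\frac2q+\frac2n\left(1-\frac2q\right)}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\Lambda\ge2\Lambda_0$. In Proposition \ref{prop:zoom}, take $\ell=\min\{\ell_0,c_1/2,c_1^n/C_1\}$ and the corresponding $\Theta$. Suppose that a pair in $\K_\Lambda$ satisfies $\eps^n>\Theta\delta^2$. The proposition gives another pair in $\K_\Lambda$, whose distances $\eps',\delta'$ satisfy
\[
\eps'\ge2\eps,\qquad (\eps')^n\ge\frac{c_1^n\eps^n}{\ell^n}\ge\frac{C_1\eps^n}{\ell^{n-1}}>\Theta(\delta')^2.
\]
The construction can thus be repeated indefinitely. This is impossible, because $\eps>0$ and Hausdorff distances in $\K_\Lambda$ are at most $\Lambda$. Hence $\eps^n\le\Theta\delta^2$ for every pair. Interpolation with Theorem \ref{thm:L2} gives \eqref{eq:Lq}.
\end{proof}

We now remove the dependence on $\Lambda$. For a centered body $K$, let $a_1^2\ge\dots\ge a_n^2$ be the eigenvalues of its covariance matrix $|K|^{-1}\int_Kx\otimes x\dd x$, and let $A$ be the inverse square root of this matrix. Then $B\subset AK\subset(n+1)B$ by \cite[Theorem 4.1]{KLS}. Volume and perimeter are monotone on convex bodies, so comparison with boxes gives, up to dimensional factors,
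\begin{equation}\label{eq:axes}
\diam K\asymp a_1,\qquad P(K)\asymp a_1\cdots a_{n-1},\qquad |K|\asymp a_1\cdots a_n.
\end{equation}

\begin{theorem}\label{thm:main}
There are $\tau_n,C_n>0$, depending only on $n$, with the following property. Let $K\subset\R^n$ be any centered convex body, with $\kappa(K)$ as in \eqref{eq:kappa}. Let $\nu\in\M^0$ satisfy
\[
\tau:=\kappa(K)\,\U(S_K,\nu)\le\tau_n.
\]
Then $\nu=S_M$ for a unique centered convex body $M$, and
\[
(1-C_n\tau^{2/n})K\subset M\subset(1+C_n\tau^{2/n})K,\qquad |K\triangle M|\le C_n\tau|K|.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:axes},
\[
|\det A|^{1/2}\|A\|^{1/2}\|A^{-1}\|=(a_1\cdots a_n)^{-1/2}a_n^{-1/2}a_1\asymp\kappa(K).
\]
Lemma \ref{lem:linear} gives $\U(S_{AK},A_*\nu)\le C\tau$. For small $\tau_n$, Lemma \ref{lem:cont} shows that $\nu=S_M$ with $AM\in\K_{2n+2}$. Theorem \ref{thm:H} and $h_{AK}\ge1$ give $|h_{AM}-h_{AK}|\le C\tau^{2/n}h_{AK}$ on $\Sph$. Theorem \ref{thm:L2} gives
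\[
|AK\triangle AM|=\frac1n\int_{\Sph}|\rho_{AK}^n-\rho_{AM}^n|\le C\tau|AK|.
\]
Applying $A^{-1}$ proves both claims.
\end{proof}

\subsection{Optimality}

For $n=2$, dilations show that the exponents are optimal. In higher dimensions we tilt a thin facet, in the same way that a thin cell is tilted in \cite[Section 2]{OAI}.

\begin{example}
Let $n\ge3$ and let $\eps>0$ be small. Bevel two opposite edges of a cube by setting
\[
K^\pm=\{x\in[-1,1]^n:\ |x_1+\dots+x_{n-1}\pm\eps x_n|\le n-1-\eps\}.
\]
These polytopes are origin-symmetric and are exchanged by $x_n\mapsto-x_n$. Their facets with normals $\pm e_i$ therefore have matching areas. The two remaining facets of each have a common area at most $C\eps^{n-2}$, and corresponding normals differ by at most $2\eps$. Matching the facets gives
\[
\U^2(S_{K^+},S_{K^-})\le C\eps^n.
\]
For $s\in[-1,-\frac12]$, the point $(1-\eps(1+s),1,\dots,1,s)$ lies in $\partial K^+$, at distance at least $\eps/\sqrt n$ from $K^-$. Thus $d_H(K^+,K^-)\ge\eps/\sqrt n$, and by symmetry no translation reduces this distance. Since radial functions are Lipschitz, they differ by at least $c\eps$ on a set of measure at least $c\eps^{n-2}$. Hence
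\[
\|\rho_{K^+}-\rho_{K^-}\|_{L^q}\ge c\,\eps^{1+(n-2)/q}.
\]
So the exponent $2/n$, and every exponent in \eqref{eq:Lq}, is optimal. The matching preserves mass, so the same holds with the larger distance $W_2$ in place of $\U$. It also gives $W_p\le C\eps^{1+(n-2)/p}$, so Theorems \ref{thm:L2} and \ref{thm:H} fail for $W_p$ with $p<2$.
\end{example}

The condition number cannot be improved at any body.

\begin{proposition}
For every centered convex body $K$ and every $\tau\in(0,1]$, there is a centered body $M$ with $\kappa(K)\,\U(S_K,S_M)\le\tau$ and $|K\triangle M|\ge c_n\tau|K|$.
\end{proposition}
\begin{proof}
Use the principal axes of $K$ as coordinates. For $0<t\le a_n/a_1$, consider the shear $Jx=x+tx_1e_n$ and set $M=JK$. The map from the proof of Lemma \ref{lem:linear} satisfies $|T_J(x)-x|\le Ct|x|$. Hence $\U(S_K,S_M)\le Ct\sqrt{P(K)}$, and \eqref{eq:axes} gives
\[
\kappa(K)\,\U(S_K,S_M)\le Cta_1/a_n.
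\]
On the other hand, $\int_Mx_1x_n-\int_Kx_1x_n=ta_1^2|K|$, while $|x_1x_n|\le Ca_1a_n$ on $K\cup M$. Therefore $|K\triangle M|\ge ct|K|a_1/a_n$. Take $t$ to be a small dimensional multiple of $\tau a_n/a_1$.
\end{proof}

\section{Consequences for optimization over area measures}\label{sec:opt}

\subsection{Small balls and regularization}

The volume estimate has a form that needs no smallness assumption.

\begin{corollary}\label{cor:global}
For all centered convex bodies $K,M\subset\R^n$, it holds
\[
|K\setminus M|\le C_n\diam(K)\sqrt{P(K)}\;\U(S_K,S_M).
\]
\end{corollary}
\begin{proof}
If $\tau\le\tau_n$, apply Theorem \ref{thm:main}. Otherwise $|K\setminus M|\le|K|\le\tau|K|/\tau_n$.
\end{proof}

On bodies of unit perimeter, the regularizer of \cite[Section 4.2]{CI} with reference $S_K$ equals $\frac12\U^2(S_K,S_M)$. By Corollary \ref{cor:global}, it is at least $c_n|K\setminus M|^2/\diam(K)^2$.

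The corollary also bounds the sensitivity of a polytope to its data. Suppose that a centered polytope $M$ arises from $K$ by changing each facet area by a relative amount at most $\eta$, and each unit normal by at most $\eta$. Matching the facets gives $\U(S_K,S_M)\le2\eta\sqrt{P(K)}$. Hence $|K\setminus M|\le C_n\eta\diam(K)P(K)$, whatever the number of facets and the angles between them.

\subsection{The largest ball}

We call the measures $r(\delta_e+\delta_{-e})$ \emph{flat}. They are limits of area measures of thin plates, and for $n=2$ they are the degenerate loops of \cite{CI}.

\begin{proposition}\label{prop:far}
Let $K$ be centrally symmetric, and let $\lambda$ be the least eigenvalue of $\int v\otimes v\dd S_K(v)$. For every $\mu\in\M^0$, it holds
\[
\U^2(\mu,S_K)\le|\mu|+P(K)-2\sqrt{\lambda|\mu|},
\]
with equality if $\mu$ is flat and $e$ is an eigenvector for $\lambda$.
\end{proposition}
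\begin{proof}
We may assume $\mu\ne0$. By duality \cite[Theorems 6.3 and 7.21]{LMS},
\[
\U^2(\mu,S_K)=|\mu|+P(K)-\inf\Big\{\int f^2\dd\mu+\int g^2\dd S_K\Big\},
\]
where $f,g$ range over the positive continuous functions on $\Sph$ with $f(u)g(v)\ge u\cdot v$. As in the Bhatia--Davis variance bound \cite{BD}, we multiply the constraints at $v$ and $-v$:
\[
0\le\frac{\big(f(u)g(v)-u\cdot v\big)\big(f(u)g(-v)+u\cdot v\big)}{f(u)}.
\]
Integrate against $\mu\otimes S_K$. The term linear in $u$ vanishes because $\mu\in\M^0$. Since $S_K$ is even, $\int g(v)g(-v)\dd S_K\le\int g^2\dd S_K$. This gives
\[
\int f\dd\mu\int g^2\dd S_K\ge\lambda\int f^{-1}\dd\mu.
\]
Chebyshev's integral inequality yields $\int f^2\dd\mu\int f^{-1}\dd\mu\ge|\mu|\int f\dd\mu$. Hence $\int f^2\dd\mu\int g^2\dd S_K\ge\lambda|\mu|$, and the bound follows from the arithmetic--geometric mean inequality.

If $\mu$ is flat as stated, every $X$ with $\h X=\mu$ is parallel to $e$. So whenever $\h Y=S_K$, we have $\langle X,Y\rangle\le\|X\|\|e\cdot Y\|=\sqrt{\lambda|\mu|}$, which gives equality.
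\end{proof}

For a Euclidean ball of perimeter $P$ we have $\lambda=P/n$. The smallest WFR ball around it that contains all convex shapes of perimeter $P$ thus has squared radius $2P(1-1/\sqrt n)$. In particular, no convex loop is farther in SRVT distance from a circle of the same length than a doubly covered segment.

\appendix
\section{The comparison principle}\label{sec:app}

The argument is the usual one for Alexandrov solutions of the Monge--Amp\`ere equation \cite[Chapter 2]{Fig}, applied to Legendre transforms.

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $\sigma,\tilde\sigma$ be the images of Lebesgue measure under $\nabla m,\nabla\tilde m$, on their full domains. On the graph of $m$ we have $\dd y=N_n\dd A$. So $\sigma$ is the image of $u_nS_M$, restricted to $\{u_n>0\}$, under $u\mapsto-(u_1,\dots,u_{n-1})/u_n$. The same holds for $\tilde M$, and hence $\tilde\sigma\le\sigma$.

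Put $\varphi=m-\tilde m$ and $t_0=\max_{\partial E}\varphi$. For $p\in\R^{n-1}$, define
\[
m^*(p)=\max_{y\in\overline E}\big(m(y)-p\cdot y\big),
\]
define $\tilde m^*$ likewise, and set $w=m^*-\tilde m^*$. For $t>t_0$, let $E_t=\{y\in E:\varphi(y)>t\}$ and $V_t=\{w>t\}$.

If $y\in E_t$ and $p=\nabla\tilde m(y)$, then $y$ attains the maximum in $\tilde m^*(p)$, so $w(p)\ge\varphi(y)>t$. Thus $|E_t|\le\tilde\sigma(V_t)$.

Conversely, let $p\in V_t$. Every maximizer $y$ in $m^*(p)$ satisfies $\varphi(y)\ge w(p)>t$, and so lies in $E_t$. By concavity, it maximizes $m(y)-p\cdot y$ on the whole domain of $m$. The set of global maximizers is convex, meets $E$ and avoids $\partial E$. It is therefore contained in $E$, and hence in $E_t$. This shows $\{\nabla m\in V_t\}\subset E_t$, and
\[
|E_t|\le\tilde\sigma(V_t)\le\sigma(V_t)=|\{\nabla m\in V_t\}|\le|E_t|.
\]

Consequently, $w(\nabla m(y))>t$ for almost every $y\in E_t$. Letting $t$ range over the rationals, we find $w(\nabla m(y))\ge\varphi(y)$ for almost every $y\in E$ with $\varphi(y)>t_0$. With $p=\nabla m(y)$, this reads $\tilde m^*(p)\le\tilde m(y)-p\cdot y$. So $y$ is also a maximizer in $\tilde m^*(p)$, and $\nabla\tilde m(y)=p$ almost everywhere on this set.

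The function $(\varphi-t_0)_+$, extended by zero outside $E$, is thus Lipschitz and compactly supported, with zero gradient almost everywhere. It vanishes identically.
\end{proof}

\end{document}
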